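# Minimax-Optimal Robust Data Collection for Policy Evaluation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator can reduce the number of real episodes needed to evaluate a policy, but only if data collection accounts for the simulator's errors. Robust behavior policy search does so by minimizing the worst-case variance of a fixed estimator. Its convergence guarantee assumes an oracle for a nonconcave maximization, and it does not say how many real episodes are necessary.

We settle the statistical and the computational question for rectangular uncertainty sets, when the real system need not be Markov in the simulator's state. For every such set and every number of episodes, a new Bellman equation over intervals determines the minimax mean squared error within a factor of 12. The factor tends to one as the number of episodes grows. The benchmark includes all adaptive data-collection rules and all estimators. For polyhedral sets, we compute in polynomial time a single behavior policy and estimator that meet these guarantees to any relative accuracy. In contrast, the existing formulation, which has a Markov adversary, is NP-hard to approximate within some constant at horizon four.

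## 1 Introduction

Before a reinforcement learning policy is deployed, its value must be measured in the real system, where episodes are expensive. Running the target policy and averaging its returns can waste most of those episodes. *Behavior policy search* (BPS) therefore collects data with a separate policy chosen to reduce the error (Hanna et al., 2017; Liu and Zhang, 2024; Liu et al., 2025).

A good behavior policy depends on the dynamics, which are usually known only through an imperfect simulator. Chen et al. (2026) propose to minimize the variance of importance sampling under the worst transition function in an uncertainty set. Their outer loop converges globally provided that each inner maximization is solved to near global optimality. Their inner algorithm, however, is only shown to drive the gradient to zero, and their bound has a constant that is exponential in the horizon. Even an exact solution would leave open whether a different estimator, some bias, or adaptation between episodes could do much better.

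The underlying question is the following. *Given a simulator, bounds on its errors and $n$ real episodes, what is the smallest achievable evaluation error, and can it be achieved efficiently?*

We answer it for rectangular uncertainty sets. We let the real transition law vary within the set according to the history of the episode, as it does whenever the simulator omits part of the real state. Our contributions are as follows.

**(1)** We characterize the minimax error for every instance and every $n$, within a factor of 12 and with the sharp constant as $n\to\infty$. Up to a constant, the lower bound already holds for two ordinary MDPs of polynomial size (Section 4).

**(2)** We derive an exact Bellman equation for the jointly optimal behavior policy and estimator (Section 5.1).

**(3)** We solve it to relative accuracy $\varepsilon$ in time polynomial in the input size, $\log n$ and $1/\varepsilon$. No oracle and no bound on importance ratios is needed (Section 5.2).

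**(4)** For the Markov adversary of Chen et al. (2026), we prove hardness of approximation and give a closed-form solution with a multiplicative guarantee (Section 6).

## 2 Related Work

**Behavior Policy Search.** Hanna et al. (2017) optimize the behavior policy by gradient descent. Liu and Zhang (2024) give a closed form, and Liu et al. (2025) optimize it together with the baseline of the doubly robust estimator (Jiang and Li, 2016). Mukherjee et al. (2022) study adaptive sampling in tree MDPs. These works optimize for one transition function. Chen et al. (2026) add transition uncertainty but fix the estimator. In contrast, we optimize over all procedures and prove a matching lower bound.

**Minimax Estimation and Design.** For a fixed sampling scheme, linear functionals on convex models are well understood (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Polyanskiy and Wu (2019) show by duality that sample averages are minimax up to a universal constant. Our Lemma 4.2 adapts their argument, making the sampling policy a variable through the joint convexity also used by Lattimore and Szepesvári (2020). Rohde and Steinberger (2020) prove a related result for the choice of a privacy mechanism. General bounds for interactive estimation leave a gap depending on the size of the model class (Chen and Rakhlin, 2025). Aronow and Lopatto (2026) and Epanomeritakis and Viviano (2025) choose designs and estimators jointly in static problems. In our setting the convex program has exponentially many variables, and none of these results solves it efficiently.

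**Robust Dynamic Programming.** Rectangular uncertainty is standard (Iyengar, 2005; Nilim and El Ghaoui, 2005) and arises from state aggregation (Givan et al., 2000). We use the sequence form of von Stengel (1996). Carrying a promise as a state variable goes back to work such as Abreu et al. (1990), and Mannor and Tsitsiklis (2011) propagate sets of achievable moments. Our geometric rounding is in the style of Papadimitriou and Yannakakis (2000). The new ingredient is that one *interval* summarizes everything the past requires of the remaining policy and estimator.

## 3 Background

### 3.1 Markov Decision Process

We represent a finite MDP with horizon $T$ as a layered graph. It has *decision nodes* $(t,s)$ and *chance nodes* $(t,s,a)$ for $0\le t<T$, and *leaves* $(T,s)$. The root is $o=(0,s_0)$. A random initial state can be modeled by one extra step. An edge from a chance node $x$ to a child $y$ has a known reward $r(x,y)\in[0,1]$, and all other edges have reward zero. A trajectory $h$ is a path from the root to a leaf, and $g(h)$ is its return.

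The target policy moves from a decision node $x$ to its child $y$ with probability $\pi(y|x)$. We assume $\pi(y|x)>0$. Appendix A.3 shows that allowing further actions does not affect Theorem 4.1.

### 3.2 Transition Uncertainty

Each chance node $x$ has a nonempty compact convex set $\mathcal P_x$ of distributions on its children, such as a ball around the simulator's transition. We delete children that have probability zero throughout $\mathcal P_x$. By convexity, some member of $\mathcal P_x$ then has full support. At a decision node we write $\mathcal P_x=\{\pi(\cdot|x)\}$.

An *environment* assigns a member of $\mathcal P_x$ to every history ending at a chance node $x$. It is the same in all episodes. It is *Markov* if the assignment depends only on $x$.

This class has a direct interpretation. Call a real MDP *consistent* with the simulator if its states map to simulator states and, from every real state and action, the law of the next simulator state lies in the corresponding $\mathcal P_x$. Rewards and the target policy depend on the simulator states. By convexity, every consistent MDP induces an environment. Conversely, every environment is a consistent MDP whose state is the history.

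Let $e(h)$ be the product of an environment's transition probabilities along $h$. Let $\mu(h)$ be the product of the action probabilities of a history-dependent behavior policy, and define $\pi(h)$ likewise. Then $h$ has probability $e(h)\mu(h)$, and the target value is
$$v(e)=\sum_h e(h)\pi(h)g(h).$$
The sets $\mathcal E$ and $\mathcal M$ of all such vectors $e$ and $\mu$ are compact and convex (Appendix A.1). We write $\mathcal E_x$ for the environments of the process started at $x$.

### 3.3 Robust Data Collection

An *algorithm* runs $n$ episodes and outputs an estimate $\hat v$. It may randomize, and each action may depend on everything observed so far. Our benchmark is
$$R_n=\inf_{\text{algorithms}}\ \sup_{e\in\mathcal E}\ \mathbb E\big[(\hat v-v(e))^2\big].$$

A *design* is a much simpler object. It is a pair $(\mu,f)$ of a behavior policy and a real function of the trajectory. Together with an offset $c$, it gives the estimate
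$$\hat v=c+\frac1n\sum_{i=1}^n f(H_i)$$
from independent episodes of $\mu$. Importance sampling and doubly robust estimation have this form.

For a node $x$, a center $c\in\mathbb R$ and a radius $b\ge0$, define
$$F_x(c,b)=\min_{(\mu,f)}\Big\{\max_{e\in\mathcal E_x}\big(\mathbb E_{e,\mu}f^2\big)^{1/2}\ :\ \big|v(e)-\mathbb E_{e,\mu}f-c\big|\le b\ \text{ for all }e\in\mathcal E_x\Big\}.\tag{1}$$
Thus the part of the value that $f$ does not measure must lie in $[c-b,c+b]$. For real $m>0$, let
$$L_m=\min_{c,b}\Big\{\frac{F_o(c,b)^2}{m}+b^2\Big\},\qquad V^\star=\min_c F_o(c,0)^2.$$
All these minima are attained (Appendix A.1). The bias–variance decomposition gives $R_n\le L_n\le V^\star/n$.

## 4 Solving the Statistical Problem

We first show that no algorithm does much better than the best design.

**Theorem 4.1 (Minimax Error).** *For every instance and every $n\ge1$,*
$$\frac{L_n}{12}\le R_n\le L_n.$$
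*Moreover, $\lim_{n\to\infty}nR_n=\lim_{n\to\infty}nL_n=V^\star$.*

The proof is in Appendix A.3. The constant is independent of the horizon, the numbers of states and actions, and the uncertainty set. An unbiased design with worst-case variance $V$ gives $nR_n\le V$. The theorem therefore also identifies $V^\star$ as the least worst-case variance of an unbiased design.

The main step finds one perturbation of the environment that is hard for all behavior policies at once.

**Lemma 4.2 (Least Favorable Triple).** *If $L_m>0$, there are $e^0,e^+,e^-\in\mathcal E$ such that, with*
$$w=\frac{e^+-e^-}{2},\qquad d=\frac{v(e^+)-v(e^-)}2,\qquad J=\max_{\mu\in\mathcal M}\sum_{h:\,e^0(h)>0}\mu(h)\frac{w(h)^2}{e^0(h)},$$
*the vector $w$ vanishes wherever $e^0$ does, $d>0$, and $d^2/(1+mJ)\ge L_m$.*

The proof is in Appendix A.2. These environments may depend on the whole history. The next result shows that the lower bound does not rely on exponentially large real systems.

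**Theorem 4.3 (Small Hard Instances).** *If $L_n>0$, there are two consistent MDPs on a common state space, with $O(nT^5/L_n)$ real states per simulator state $(t,s)$, such that every $n$-episode algorithm has mean squared error at least $L_n/64$ on one of them. The algorithm may know both MDPs and observe the real state.*

The proof is in Appendix A.4.

**Variance alone is the wrong objective.** Let $T=1$, with two actions of target probabilities $q$ and $1-q$. Rewards are Bernoulli. The first mean is unrestricted, and the second lies within $\delta\in(0,1/2]$ of $1/2$.

At radius zero, the two values of $f$ at each chance node must differ by one. Theorem 5.1 below then gives $V^\star=1/4$. Every unbiased design thus needs $1/(8\delta^2)$ episodes to guarantee mean squared error $2\delta^2$. Sampling only the first action and trusting the simulator on the second needs at most $\lceil q^2/(4\delta^2)\rceil$ episodes. The saving is unbounded as $\delta\le q\to0$. The radius in (1) lets a design make this tradeoff at every history.

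## 5 Solving the Computational Problem

Problem (1) has a variable for every trajectory. We now reduce it to a recursion in two real variables.

### 5.1 The Interval Bellman Equation

Assign a pair $(c_y,b_y)$ with $b_y\ge0$ to each child $y$ of $x$. Call this family *admissible for $(c,b)$* if
$$\Big|\sum_y p(y)\big(r(x,y)+c_y\big)-c\Big|+\sum_y p(y)b_y\le b\qquad\text{for all }p\in\mathcal P_x.\tag{2}$$
Let $k(x)=1$ at decision nodes and $k(x)=2$ at chance nodes. For $u\ge0$, define
$$\|u\|_x=\max_{p\in\mathcal P_x}\Big(\sum_y p(y)\,u_y^{k(x)}\Big)^{1/k(x)}.$$

**Theorem 5.1 (Interval Bellman Equation).** *At a leaf, $F_x(c,b)=(|c|-b)_+$. At every other node,*
$$F_x(c,b)=\min\Big\{\big\|\big(F_y(c_y,b_y)\big)_y\big\|_x\ :\ (c_y,b_y)_y\text{ is admissible for }(c,b)\Big\}.$$

The proof is in Appendix A.5. The exponent is one at decision nodes because the optimal policy samples $y$ in proportion to $\pi(y|x)F_y(c_y,b_y)$. The adversary now enters only through linear maximizations over the local sets $\mathcal P_x$.

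### 5.2 A Polynomial-Time Algorithm

Suppose that $r$ and $\pi$ are rational and each $\mathcal P_x$ is given by rational linear inequalities, possibly with auxiliary variables. This includes interval sets and total variation balls. Let $N$ be the bit length of the layered instance, and let $1/\varepsilon$ be a positive integer. Algorithm 1 tabulates the Bellman equation on a grid, and Algorithm 2 executes the result.

**Algorithm 1: Interval Planning**

1. At each nonleaf $x$, choose a rational $p^0_x\in\mathcal P_x$ with full support. Let $\kappa$ be the smallest entry of these vectors, and let $v^0_x$ be the value from $x$ under $p^0$.
2. Compute $D=\max_e v(e)-\min_e v(e)$ by robust dynamic programming. If $D=0$, return the known value.
3. Set $\eta=\varepsilon/(120T)$ and $\zeta=D/(4n)$. Let
$$\Lambda=\{0\}\cup\{\pm\eta\zeta(1+\eta)^i:0\le i\le K\},$$
where $K$ is least with $\max\Lambda\ge6T(2/\kappa)^{2T}$. A *label* at $x$ is a pair $\ell=(c,b)$ with $c-v^0_x\in\Lambda$ and $0\le b\in\Lambda$.
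4. At a leaf, let $u_x(c,b)$ be $(|c|-b)_+$ rounded up to $\Lambda$.
5. At every other node, working backward, do the following for each label $\ell$. Choose distributions $\lambda_y$ on the children's labels of finite cost to minimize
$$\max_{p\in\mathcal P_x}\sum_y p(y)\sum_{\ell'}\lambda_y(\ell')\,u_y(\ell')^{k(x)},$$
subject to the mean labels $\sum_{\ell'}\lambda_y(\ell')\ell'$ being admissible for $\ell$. Store the distributions. Let $u_x(\ell)$ be the $k(x)$-th root of the optimum, rounded up to $\Lambda$. Set it to $\infty$ if the program is infeasible or the root exceeds $\max\Lambda$.
6. Return the root label $(c,b)$ minimizing $u_o(c,b)^2/n+b^2$.

**Algorithm 2: One Real Episode**

Start with the returned label and weight $\rho=1$. At each node, use the distributions stored for the current label.

1. At a chance node, observe the child $y$ and draw its label from $\lambda_y$.
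2. At a decision node $x$, let $Z=\sum_{y,\ell'}\pi(y|x)\lambda_y(\ell')u_y(\ell')$. If $Z=0$, output $0$. Otherwise move to $(y,\ell')$ with probability $\pi(y|x)\lambda_y(\ell')u_y(\ell')/Z$, and multiply $\rho$ by $Z/u_y(\ell')$.
3. At a leaf with label $(c',b')$, output $-\rho\,\mathrm{sign}(c')(|c'|-b')_+$.

The final estimate is the root center $c$ plus the average output of $n$ independent episodes.

**Theorem 5.2 (Efficient Minimax Evaluation).** *Algorithm 1 runs in time $\mathrm{poly}(N,\log n,1/\varepsilon)$, as does each episode of Algorithm 2 in expectation. The estimate satisfies*
$$\sup_{e\in\mathcal E}\mathbb E\big[(\hat v-v(e))^2\big]\le(1+\varepsilon)L_n\le12(1+\varepsilon)R_n.$$
*If step 6 is restricted to $b=0$, the estimate is exactly unbiased on $\mathcal E$ and has variance at most $(1+\varepsilon)V^\star/n$.*

The proof is in Appendix A.6. The guarantee is multiplicative, so it remains informative for rare events with exponentially small $R_n$. With $\varepsilon=1/n$, the worst-case error is $(1+o(1))R_n$.

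## 6 Markov Adversaries

Chen et al. (2026) fix the importance sampling estimator and maximize its variance over Markov environments. For expected returns, Markov and history-dependent adversaries are equivalent under rectangularity. For the variance, the Markov restriction makes the problem hard.

**Theorem 6.1 (Hardness of Robust BPS).** *There is a constant $\varepsilon_0>0$ for which both of the following tasks are NP-hard, even with $T=4$ and interval uncertainty sets:*

1. *approximating, within a factor $1+\varepsilon_0$, the largest importance sampling variance over Markov environments when $\mu=\pi$;*
2. *finding a behavior policy that minimizes this largest variance within a factor $1+\varepsilon_0$.*

The proof is in Appendix A.7. Hence the inner oracle assumed by Chen et al. (2026) has no general polynomial-time implementation unless $\mathrm P=\mathrm{NP}$.

A weaker guarantee is available in closed form. Set $\beta_x=\sigma_x=0$ at leaves. At a decision node, let $\beta_x$ and $\sigma_x$ be the $\pi$-averages of their values at the children. At a chance node, solve the concave program
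$$\sigma_x^2=\max_{p\in\mathcal P_x}\Big\{\mathbb V_{y\sim p}\big[r(x,y)+\beta_y\big]+\mathbb E_{y\sim p}\big[\sigma_y^2\big]\Big\}.\tag{3}$$
Let $p^\star_x$ be a maximizer, and set $\beta_x=\mathbb E_{y\sim p^\star_x}[r(x,y)+\beta_y]$.

Collect data with the Markov policy $\mu(y|x)\propto\pi(y|x)\sigma_y$, using $\pi$ when $\sigma_x=0$. Use the doubly robust estimate
$$\beta_o+\sum_{t=0}^{T-1}\rho_t\delta_t.$$
Here $\rho_t$ is the importance ratio through action $t$, and $\delta_t=r(x,y)+\beta_y-\beta_x$ for the transition $x\to y$ that follows it. When each $\mathcal P_x$ is a singleton, this is the doubly optimal method of Liu et al. (2025).

Call an estimator $c+f(H)$ *model-free* if it remains unbiased when every chance node's set is enlarged to the full simplex. Importance sampling and doubly robust estimators with full-support behavior policies are model-free. Let $V_{\rm M}$ be the infimum, over behavior policies and model-free estimators, of the largest variance over Markov members of $\mathcal E$. Define
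$$\chi^2=\min\Big\{1,\ \sup_x\sup_{p,p'\in\mathcal P_x}\sum_y\frac{(p(y)-p'(y))^2}{p(y)}\Big\}.$$

**Theorem 6.2 (Closed-Form Approximation).** *The design above is unbiased on $\mathcal E$, and in every $e\in\mathcal E$ its variance is at most*
$$\min\big\{T,(1+\chi\sqrt T)^2\big\}\,V_{\rm M}.$$
*In particular, $V^\star$ satisfies the same bound.*

The proof is in Appendix A.8. For an accurate simulator, with $\chi^2T\ll1$, the closed form is nearly optimal among model-free methods against a Markov adversary.

## 7 Conclusion

We determined the minimax error of policy evaluation from an uncertain simulator and attained it with a polynomial-time, nonadaptive procedure. The main tool is a Bellman equation whose additional state is an interval for the unmeasured part of the value.

The optimality statements require rectangular uncertainty and allow the real state to be richer than the simulator's. If transitions share parameters, or the real system is known to be Markov in the simulator's own state, our error bounds remain valid for any enclosing rectangular set. Methods that exploit this extra structure may then do better.

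## A Proofs

### A.1 Preliminaries

We use three published results.

**Minimax theorem** (Fan, 1953). Let $X$ be convex and $Y$ compact and convex. If $\Psi:X\times Y\to\mathbb R$ is convex in its first argument, and continuous and concave in its second, then $\inf_X\max_Y\Psi=\max_Y\inf_X\Psi$.

**Van Trees inequality** (Gill and Levit, 1995). Consider a smooth family of distributions with a common finite support, indexed by $\theta\in(-1,1)$, with Fisher information at most $I$. The prior $\frac{15}{16}(1-\theta^2)^2$ has information $10$. Under this prior, every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(10+I)$.

**Max-Cut** (Håstad, 2001). It is NP-hard to approximate the largest fraction of a graph's edges that a cut can contain, within some fixed additive constant.

**Convexity.** At a decision node, $\mathcal E_x$ is the product of the children's sets. At a chance node, it consists of the vectors $(p(y)e_y)_y$ with $p\in\mathcal P_x$ and $e_y\in\mathcal E_y$. A convex combination of two such vectors has blocks
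$$\alpha p(y)e_y+(1-\alpha)p'(y)e'_y=\big(\alpha p(y)+(1-\alpha)p'(y)\big)e''_y,$$
where $e''_y$ is a convex combination of $e_y$ and $e'_y$. By induction, $\mathcal E_x$ is compact and convex. Exchanging the two node types gives the same for $\mathcal M$.

**Attainment.** Put $z(h)=\mu(h)f(h)$, so that $\mathbb E_{e,\mu}f=\langle e,z\rangle$. With $0/0=0$ and $a/0=\infty$ for $a>0$, define
$$Q(\mu,z)=\max_{e}\sum_h\frac{e(h)z(h)^2}{\mu(h)},\qquad B(z)=\frac12\max_{e,e'}\langle e-e',\pi g-z\rangle.$$
Optimizing over the center gives
$$L_m=\min\{Q/m+B^2\},\qquad V^\star=\min\{Q:B=0\}.$$
The function $Q$ is lower semicontinuous. Its sublevel sets are compact, because $\mu\le1$ and some $e$ has only positive entries. The choice $\mu=\pi$, $f=g-c$ is feasible in (1). Hence all minima in Section 3.3 are attained, and $V^\star\le T^2$.

Finally,
$$mL_m\uparrow V^\star\quad\text{as }m\to\infty.\tag{4}$$
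Indeed, $mL_m=\min(Q+mB^2)$ is nondecreasing and at most $V^\star$. Its minimizers satisfy $Q\le mL_m$ and $B^2\le V^\star/m$. A limit point of them has $B=0$ and $Q\le\lim_m mL_m$.

### A.2 Proof of Lemma 4.2

Write $L=L_m$. Let $X$ consist of the pairs $(\mu,z)$ in which $\mu\in\mathcal M$ has only positive entries. Let $Y$ consist of the tuples $(e^0,\gamma,y^+,y^-)$ with $e^0\in\mathcal E$, $0\le\gamma\le\sqrt L$ and $y^\pm\in\gamma\mathcal E$. Both sets are convex, and $Y$ is compact. The function
$$\Psi=\frac1m\sum_h\frac{e^0(h)z(h)^2}{\mu(h)}+\langle y^+-y^-,\pi g-z\rangle-\gamma^2$$
is convex on $X$, and continuous and concave on $Y$.

For each $(\mu,z)\in X$,
$$\max_Y\Psi=\frac Qm+\max_{0\le\gamma\le\sqrt L}(2\gamma B-\gamma^2)\ge L.$$
To see the inequality, take $\gamma=B$ if $B\le\sqrt L$, and $\gamma=\sqrt L$ otherwise.

By the minimax theorem, a single point of $Y$ gives $\Psi\ge L$ on all of $X$. Taking $z=0$ shows that this point has $\gamma>0$. Write $y^\pm=\gamma e^\pm$. Then, on $X$,
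$$2\gamma d-\gamma^2+\sum_h\Big(\frac{e^0(h)z(h)^2}{m\mu(h)}-2\gamma w(h)z(h)\Big)\ge L.$$
Since $z$ is unrestricted, $e^0(h)=0$ forces $w(h)=0$. Minimize over $z$, and then take the infimum over positive $\mu$, which are dense in $\mathcal M$. This gives
$$2\gamma d-\gamma^2(1+mJ)\ge L.$$
Thus $d>0$. The left side is at most $d^2/(1+mJ)$. ∎

### A.3 Proof of Theorem 4.1

Fix $\tau\in(0,1)$ and put $m=n\tau^2/(10(1-\tau))$. We show that
$$nR_n\ge(1-\tau)\,mL_m.\tag{5}$$
We may assume $L_m>0$. With the triple of Lemma 4.2, define
$$e_\theta=(1-\tau)e^0+\tau\Big(\frac{1+\theta}2e^++\frac{1-\theta}2e^-\Big)\in\mathcal E,\qquad|\theta|\le1.\tag{6}$$
Then $\partial_\theta e_\theta=\tau w$, $e_\theta\ge(1-\tau)e^0$ and $v(e_\theta)=v(e_0)+\tau d\theta$.

Condition on the algorithm's random seed. Episode $i$ then uses a policy $\mu_i\in\mathcal M$ determined by the earlier episodes, and the transcript has probability $\prod_i\mu_i(h_i)e_\theta(h_i)$. Its support is constant for $|\theta|<1$, and its score is
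$$\sum_{i=1}^n\frac{\tau w(H_i)}{e_\theta(H_i)}.$$
Given the past, each summand has mean $\tau\langle\mu_i,w\rangle=0$ and second moment at most $\tau^2J/(1-\tau)$. The Fisher information is therefore at most $n\tau^2J/(1-\tau)$.

Apply the van Trees inequality and average over the seed:
$$R_n\ge\frac{\tau^2d^2}{10+n\tau^2J/(1-\tau)}=\frac{\tau^2}{10}\cdot\frac{d^2}{1+mJ}\ge\frac{\tau^2}{10}L_m.$$
This is (5).

The choice $\tau=\sqrt{35}-5$ gives $m=n$ and $1-\tau>1/12$, which proves the finite-sample bound. For any fixed $\tau$, (4) and (5) give $\liminf_n nR_n\ge(1-\tau)V^\star$. Letting $\tau\to0$ and using $nR_n\le nL_n\le V^\star$ proves the limits.

Suppose that actions with target probability zero are also available. Extend all $e_\theta$ by a common transition law after any such action. Trajectories that use one have score zero. On the remaining trajectories, $\mu_i$ is dominated by a member of $\mathcal M$, obtained by replacing those actions with others. The information bound is therefore unchanged. ∎

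### A.4 Proof of Theorem 4.3

Apply Lemma 4.2 with $m=n$. In (6), take $\tau=1/2$ and $\theta=(1+nJ)^{-1/2}$, and put $e=e_\theta$ and $e'=e_{-\theta}$. Then $v(e)-v(e')=\theta d\ge\sqrt{L_n}$. Since $e-e'=\theta w$ and $e,e'\ge e^0/2$, every $\mu\in\mathcal M$ satisfies
$$1-\sum_h\mu\sqrt{ee'}=\frac12\sum_h\mu\frac{(e-e')^2}{(\sqrt e+\sqrt{e'})^2}\le\frac{\theta^2J}4\le\frac1{4n}.$$

View $e$ and $e'$ as two MDPs on the tree of histories. Give each history a summary $(v,v',a)\in[0,T]^2\times[0,1]$. Here $v$ and $v'$ are the two continuation values, and $a$ is the least continuation affinity $\sum\mu\sqrt{ee'}$ over policies.

The values obey the usual Bellman recursions. The affinity equals one at a leaf, $\min_y a_y$ at a decision node, and $\sum_y\sqrt{p(y)p'(y)}\,a_y$ at a chance node. Each coordinate is thus 1-Lipschitz, in the maximum norm, in the same coordinate at the children.

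Partition the summary space into $O(nT^5/L_n)$ boxes with side lengths
$$\frac{\sqrt{L_n}}{8T},\qquad\frac{\sqrt{L_n}}{8T},\qquad\frac1{8nT}.$$
Process the $2T$ nonroot layers from the bottom. Among histories that end at the same simulator node and whose current summaries share a box, keep one. Redirect to it the edges entering the others.

Each layer changes each root coordinate by at most one side length. The result is a pair of consistent MDPs of the stated size, with value gap $G\ge\sqrt{L_n}/2$ and affinity $a\ge1-1/(2n)$. In both, the real state is the same function of the simulator history, so observing it adds no information.

Fix the algorithm's seed, and let $P,P'$ be the two transcript laws. Summing over episodes from last to first gives $\sum\sqrt{PP'}\ge a^n\ge1/2$. Since $G\le|\hat v-v|+|\hat v-v'|$, Cauchy–Schwarz yields
$$\frac{\sqrt{L_n}}4\le G\sum\sqrt{PP'}\le\sqrt{\mathbb E_P(\hat v-v)^2}+\sqrt{\mathbb E_{P'}(\hat v-v')^2}.$$
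By Jensen's inequality, this persists after averaging over the seed. One of the two errors is therefore at least $L_n/64$. ∎

### A.5 Proof of Theorem 5.1

At a leaf, $f$ is a number and the constraint is $|f+c|\le b$. The least feasible $|f|$ is $(|c|-b)_+$.

At another node $x$, any design $(\mu,f)$ induces a design at each child $y$. Its policy is the continuation of $\mu$. At a chance node, $f_y$ is the restriction of $f$. At a decision node, $f_y$ is this restriction multiplied by $\mu(y|x)/\pi(y|x)$.

An environment at $x$ consists of some $p\in\mathcal P_x$ and freely chosen continuations $e_y\in\mathcal E_y$. For both node types,
$$v(e)-\mathbb E_ef=\sum_yp(y)\big[r(x,y)+v(e_y)-\mathbb E_{e_y}f_y\big].\tag{7}$$
The second moments satisfy
$$\mathbb E_ef^2=\begin{cases}\displaystyle\sum_yp(y)\,\mathbb E_{e_y}f_y^2&\text{at a chance node},\\[2mm]\displaystyle\sum_{y:\,\mu(y|x)>0}\frac{\pi(y|x)^2}{\mu(y|x)}\,\mathbb E_{e_y}f_y^2&\text{at a decision node}.\end{cases}\tag{8}$$

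**Lower bound.** Take an optimal design for $(c,b)$. Let $[c_y-b_y,c_y+b_y]$ be the range of $v(e_y)-\mathbb E_{e_y}f_y$ over $\mathcal E_y$. For any $p$, all upper endpoints can be attained simultaneously, and so can all lower endpoints. Hence (7) implies (2).

Let $U_y=\max_{e_y}(\mathbb E_{e_y}f_y^2)^{1/2}\ge F_y(c_y,b_y)$. These maxima can also be attained simultaneously. At a chance node, (8) gives $F_x(c,b)=\|U\|_x$. At a decision node, $U_y=0$ whenever $\mu(y|x)=0$, so (8) and Cauchy–Schwarz give $F_x(c,b)\ge\|U\|_x$.

**Upper bound.** Take an admissible family and optimal child designs, with costs $U_y=F_y(c_y,b_y)$. At a chance node, run the design of the observed child. At a decision node, choose $y$ with probability $\pi(y|x)U_y/\|U\|_x$ and multiply its output by $\|U\|_x/U_y$.

A child with $U_y=0$ has output zero almost surely, so omitting it changes no expectation. If all $U_y$ vanish, output zero. By (7) and (2), the combined design is feasible for $(c,b)$. By (8), its cost is $\|U\|_x$. ∎

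### A.6 Proof of Theorem 5.2

**Validity of the table.** Start Algorithm 2 at $x$ with weight one and a label $(c,b)$ of finite cost. We claim that its output $f$ satisfies, for all $e\in\mathcal E_x$,
$$\mathbb E_ef^2\le u_x(c,b)^2,\qquad|v(e)-\mathbb E_ef-c|\le b.\tag{9}$$
This holds at leaves. Suppose it holds for the outputs $f_{y,\ell'}$ at the children. Labels of cost zero then have output zero almost surely. At both node types, it follows that
$$\mathbb E_ef=\sum_{y,\ell'}p(y)\lambda_y(\ell')\,\mathbb E_{e_y}f_{y,\ell'}.$$
Admissibility of the mean labels gives the second inequality in (9). At a chance node, the first follows from the objective in step 5. At a decision node,
$$\mathbb E_ef^2\le\sum_{y,\ell':\,u_y(\ell')>0}\pi(y|x)\lambda_y(\ell')\frac{Z}{u_y(\ell')}\,u_y(\ell')^2=Z^2\le u_x(c,b)^2.$$
This proves (9). The mean squared error is therefore at most $u_o(c,b)^2/n+b^2$.

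**Two properties of $F$.** For $t\ge0$,
$$|c-v^0_x|\le F_x(c,b)+b,\qquad F_x(c',b+t)\le F_x(c,b)+(|c-c'|-t)_+.\tag{10}$$
The first follows by evaluating (1) at $p^0$. For the second, widening the radius permits a move of the center by $t$. Adding a constant to $f$ achieves the rest of the move.

**Accuracy of the table.** The grid points immediately below and above any $z$ in range lie within $\eta(|z|+\zeta)$ of it. Let $\Gamma_j=3T(2/\kappa)^{2T-j}$. We prove the following by induction on the number $j$ of edges from $x$ to a leaf.

> Suppose $F_x(c,b)+b+\zeta\le\Gamma_j$, and let $c'$ be $c$ rounded either up or down to $v_x^0+\Lambda$. Then there is a label $(c',b')$, with $b'=0$ if $b=0$, such that
> $$b'+\zeta\le(1+\eta)^{2j+2}(b+\zeta),\qquad u_x(c',b')+\zeta\le(1+\eta)^{2j+2}\big(F_x(c,b)+\zeta\big).$$

Since $(1+\eta)^{4T+2}\le2$, every number rounded below has magnitude at most $2\Gamma_0\le\max\Lambda$.

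Write $F=F_x(c,b)$, $\bar b=(1+\eta)b$ and $\bar F=F_x(c',\bar b)$. The first part of (10) gives $|c'-c|\le\eta b+\eta(F+\zeta)$. The second then gives
$$\bar F+\zeta\le(1+\eta)(F+\zeta).\tag{11}$$
At a leaf, let $b'$ be $\bar b$ rounded up. Then $u_x(c',b')$ is at most $\bar F$ rounded up, and the claim follows.

At another node, Theorem 5.1 provides an optimal admissible family $(c_y,b_y)$ for $(c',\bar b)$. Write $F_y=F_y(c_y,b_y)$. Evaluating the norm and (2) at $p^0_x$ gives $F_y\le\bar F/\kappa$ and $b_y\le\bar b/\kappa$. Hence
$$F_y+b_y+\zeta\le2\Gamma_j/\kappa=\Gamma_{j-1}.$$
Put $A=(1+\eta)^{2j}$. By induction, each child has two labels whose centers bracket $c_y$. Their radii are at most $Ab_y+(A-1)\zeta$, and their costs are at most $AF_y+(A-1)\zeta$. Let $\lambda_y$ mix these labels so that the mean center is exactly $c_y$.

By (2), the mean labels are admissible for $(c',A\bar b+(A-1)\zeta)$. Let $b'$ be this radius rounded up. If $b=0$, all child radii vanish, and we take $b'=0$ instead. In both cases $b'$ obeys the claimed bound.

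By Minkowski's inequality, the $k(x)$-th root of the objective at $\lambda$ is at most $A\bar F+(A-1)\zeta$. After rounding,
$$u_x(c',b')+\zeta\le(1+\eta)A(\bar F+\zeta).$$
Together with (11), this completes the induction.

**Accuracy at the root.** Let $(c,b)$ attain $L_n$, and write $F=F_o(c,b)$. Since $nL_n\le V^\star\le T^2$, we have $F+b+\zeta\le3T=\Gamma_{2T}$.

Every $e$ satisfies $|v(e)-c|\le F+b$. Thus
$$D/2\le F+b\le\sqrt{(n+1)L_n},$$
which gives $\sqrt2\,\zeta\le\sqrt{L_n}$. Let $A_*=(1+\eta)^{4T+2}\le1+\varepsilon/10$. The claim provides a root label with
$$\sqrt{u_o(c',b')^2/n+b'^2}\le A_*\sqrt{L_n}+(A_*-1)\sqrt2\,\zeta\le(1+\varepsilon/5)\sqrt{L_n}.$$
Squaring and applying Theorem 4.1 proves the error bound.

For the unbiased version, apply the claim to a pair $(c,0)$ attaining $V^\star$. Since $\zeta\le D/2\le\sqrt{V^\star}$, it gives a label of radius zero and cost at most $(1+\varepsilon/5)\sqrt{V^\star}$.

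**Running time.** Obtain $p^0_x$ by averaging, over the children $y$, a vertex of $\mathcal P_x$ maximizing $p(y)$. Vertices have bit length $\mathrm{poly}(N)$. So do $\kappa$, the values $v^0_x$, and $D$, because robust dynamic programming can also select vertices. Hence $K$ and the bit lengths of the grid points are $\mathrm{poly}(N,\log n,1/\varepsilon)$.

Each node has $O(K^2)$ labels. After adding a variable for the objective, step 5 asks that three inequalities, linear in $\lambda$ and in $p$ separately, hold for all $p\in\mathcal P_x$. Dualizing the three maximizations over $p$ gives a linear program of polynomial size. Rounding to $\Lambda$ keeps bit lengths from growing across layers. Algorithm 2 only multiplies rationals and samples from explicit rational distributions. ∎

### A.7 Proof of Theorem 6.1

We encode cuts by a signed incidence matrix, as in Alon and Naor (2006). Take a graph with maximum cut fraction $\gamma$, and orient its edges. Let $\xi_{ij}=1$ if vertex $i$ is the head of edge $j$, and $\xi_{ij}=-1$ if it is the tail.

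**Construction.** The root has two actions, each with target probability $1/2$. All other states have one action. Action 2 yields return $1$. A *free sign* is a binary transition whose probability ranges over $[0,1]$. Action 1 leads to each of the following parts with probability $1/2$.

- *Coin.* A free sign $X$ is drawn, and the next two steps each pay $(1+X)/2$.
- *Graph.* The state is $(k,i)$, where the copy $k\in\{1,2\}$ is uniform and the vertex $i$ is drawn in proportion to its degree. A free sign $X$ is drawn. A uniform edge $j$ incident to $i$ is then selected, with reward $(1+\xi_{ij}X)/2$, and the state becomes $(k,j)$. Finally a free sign $Y$ is drawn, with reward $(1+Y)/2$.

Write the return after action 1 as $1+Z$, and put $z=\mathbb EZ$ and $s=\mathbb EZ^2$.

In a Markov environment, fix a copy and let $x_i,y_j\in[-1,1]$ be the means of its free signs. In that copy,
$$\mathbb E[\xi_{ij}XY]=\operatorname*{avg}_j\ y_j\,\frac{x_{\mathrm{head}(j)}-x_{\mathrm{tail}(j)}}2.$$
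This multilinear expression has maximum $\gamma$. Since $Z=X$ in the coin part and $Z=(\xi_{ij}X+Y)/2$ in the graph part,
$$s\le s^\star:=(3+\gamma)/4.$$
Use optimal signs in one copy and their negatives in the other. Then $s=s^\star$, and the graph part contributes zero to $z$. The coin can now set $z$ to any value in $[-1/2,1/2]$.

**The objective.** Let the behavior policy take action 1 with probability $1/(2+2t)$, where $t>-1/2$. Direct calculation gives the importance sampling variance
$$\frac{t^2}{1+2t}+\frac{s(1+t)}2+zt-\frac{z^2}4.$$
Its maximum $\Phi(t)$ over Markov environments is convex in $t$. For $|t|\le1/4$, it is attained at $s=s^\star$ and $z=2t$, so
$$\Phi(t)=\psi(t)+\frac{s^\star(1+t)}2,\qquad\psi(t)=\frac{t^2}{1+2t}+t^2.$$
The target policy has $t=0$ and $\Phi(0)=(3+\gamma)/8$. This proves the first statement.

On $[-1/4,1/4]$, we have $2\le\psi''\le18$. Also $\psi'(0)=0$ and $\psi'(-1/8)<-1/2$. The minimizer $t^\star$ of $\Phi$ therefore lies in $(-1/8,0)$ and satisfies $\gamma=-8\psi'(t^\star)-3$.

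Let $\varepsilon_0<1/64$. Since $\Phi(t^\star)\le1/2$,
$$\Phi(t^\star\pm\sqrt{\varepsilon_0})\ge\Phi(t^\star)+\varepsilon_0>(1+\varepsilon_0)\Phi(t^\star).$$
By convexity, every $(1+\varepsilon_0)$-optimal $t$ is within $\sqrt{\varepsilon_0}$ of $t^\star$. Then $-8\psi'(t)-3$ is within $144\sqrt{\varepsilon_0}$ of $\gamma$. Taking $\varepsilon_0$ small proves the second statement. ∎

### A.8 Proof of Theorem 6.2

**Upper bound.** At a chance node, put $\delta(y)=r(x,y)+\beta_y-\beta_x$. The objective in (3) equals $\mathbb E_p[\delta^2+\sigma_y^2]-(\mathbb E_p\delta)^2$. The last term has zero gradient at $p^\star_x$, because $\mathbb E_{p^\star_x}\delta=0$. First-order optimality therefore gives
$$\mathbb E_p[\delta^2+\sigma_y^2]\le\sigma_x^2\qquad\text{for all }p\in\mathcal P_x.\tag{12}$$
Taking $p$ with full support shows that all $\delta$ vanish below a node with $\sigma=0$. The behavior policy omits only such nodes. The estimate thus has mean $\beta_o+\sum_t\mathbb E_{e,\pi}\delta_t=v(e)$.

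The product of the importance ratio and the current $\sigma$ does not change at decision nodes. Summing (12) along the episode gives
$$\sum_t\mathbb E(\rho_t\delta_t)^2\le\sigma_o^2.$$
By Cauchy–Schwarz, the variance is at most $T\sigma_o^2$.

For the other bound, let $a_t$ be the conditional mean of $\delta_t$ before its transition. Since $\mathbb E_p\delta=\sum_y(p(y)-p^\star_x(y))\delta(y)$, Cauchy–Schwarz and Jensen give $(\mathbb E_p\delta)^2\le\chi^2\,\mathbb E_p\delta^2$. Hence
$$\Big\|\sum_t\rho_ta_t\Big\|_2\le\chi\sqrt T\,\sigma_o.$$
The terms $\rho_t(\delta_t-a_t)$ are martingale differences, so their sum has norm at most $\sigma_o$. The variance is therefore at most $(1+\chi\sqrt T)^2\sigma_o^2$.

**Lower bound.** It remains to show $V_{\rm M}\ge\sigma_o^2$. Suppose a design at $x$ satisfies $v(e)-\mathbb E_ef=c$ for all environments in the enlarged class. We claim that, under the Markov environment $p^\star$,
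$$\mathbb E_{p^\star}f^2\ge\sigma_x^2+(\beta_x-c)^2.$$
At a leaf, $f=-c$ and the claim holds. At another node, decompose the design as in Appendix A.5, using the enlarged sets. By (2), all child radii vanish.

At a chance node, (2) also forces $c_y=c-r(x,y)$. Then (8) and induction give
$$\mathbb E_{p^\star}f^2\ge\sum_yp^\star_x(y)\big[\sigma_y^2+(r(x,y)+\beta_y-c)^2\big]=\sigma_x^2+(\beta_x-c)^2.$$
At a decision node, $\sum_y\pi(y|x)c_y=c$. Then (8), Cauchy–Schwarz, induction and the triangle inequality in $\mathbb R^2$ give
$$\big(\mathbb E_{p^\star}f^2\big)^{1/2}\ge\sum_y\pi(y|x)\sqrt{\sigma_y^2+(\beta_y-c_y)^2}\ge\sqrt{\sigma_x^2+(\beta_x-c)^2}.$$

Finally, every model-free estimator has mean $\beta_o$ under $p^\star$. Apply the claim at the root to the estimator minus $\beta_o$, with $c=\beta_o$. Its variance under $p^\star$ is at least $\sigma_o^2$. ∎
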